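# Stochastic Zeroth Order Line Search with Structured Directions: a Threshold at Half the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured Stochastic Zeroth order Descent (S-SZD) estimates the gradient of a sampled loss along $l$ random orthogonal directions of $\mathbb R^d$. We ask how many directions are needed if the step-size is found by a line search on the same sample. For consistent full-rank least squares, sampled one row at a time, the answer does not depend on the data. Exact line search converges almost surely on every problem if $l>d/2$, and diverges exponentially on every problem if $l\le d/2$. With Gaussian directions, geometric convergence requires $l\ge d$. We then give a damped line search that converges on all smooth convex interpolating problems once $l\ge3$, without using the smoothness constant or the optimal values. Its rate is $O\big(\frac dl(1+\frac bl)k^{-1}\big)$, where $b\le d$ is the effective rank of one sample. For $l\le d/2$, this rate is optimal among scale-free line searches.

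## 1 Introduction

Many objectives in simulation and machine learning can be accessed only through the values of a randomly sampled loss. Finite-difference methods turn a few such values into a surrogate gradient. The S-SZD method of Rando, Molinari, Villa and Rosasco [1] does so with $l$ orthogonal directions. Its step-sizes follow a prescribed schedule, and [1] suggests line search as a way to avoid tuning it.

Two known facts support this suggestion. Line search along random directions converges when the objective is evaluated exactly, even for $l=1$ [4, 5]. Line search on a sampled loss converges when its gradient is exact and all samples share a minimizer [6]. We study what happens when both sources of randomness are present:

*How many directions does a line search on the sampled loss need?*

We prove three results.

1. On least squares, exact line search works if and only if $l>d/2$. With fewer directions, the step must be damped by a factor of about $2l/d$ or smaller. Armijo backtracking also diverges when $l$ is too small.
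2. A damped line search converges on every smooth convex interpolating problem when $l\ge3$.
3. No scale-free line search has a better worst-case rate when $l\le d/2$, and none converges in expectation when $l\le2$.

To our knowledge, these are the first necessary and sufficient conditions on $l$ for a stochastic zeroth order line search, and the first matching bounds on its rate.

Section 2 describes the setting and earlier work. Section 3 states the results, and Section 4 concludes. All proofs are in the appendices.

## 2 Problem Setting & Algorithm

We minimize $f(x)=\mathbb E[F(x,Z)]$ over $\mathbb R^d$ and write $f^*=\min f$. Throughout, $d\ge3$ and, unless stated otherwise, $1\le l<d$. At step $k$, the function $F(\cdot,Z_k)$ can be evaluated at several points, where $Z_k$ is a copy of $Z$.

**Assumption 1 (Spherical structured directions).** The matrix $O_k\in\mathbb R^{d\times l}$ is uniformly distributed among matrices with orthonormal columns. All the variables $O_k,Z_k$ are independent.

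The direction matrix of [1] is $\sqrt{d/l}\,O_k$. Let $o_1,\dots,o_l$ be the columns of $O_k$, and let $\Pi_k=O_kO_k^\top$. Given a deterministic $h_k>0$, set $\tilde h_k=\sqrt{d/l}\,h_k$ and

$$v_k=\sum_{i=1}^l\frac{F(x_k+\tilde h_ko_i,Z_k)-F(x_k,Z_k)}{\tilde h_k}\,o_i. \tag{1}$$

This is $l/d$ times the S-SZD surrogate. We also allow $h_k=0$, which means $v_k=\Pi_k\nabla F(x_k,Z_k)$.

*Exact line search with relaxation* $\omega>0$ is the iteration

$$x_{k+1}=x_k-\omega t_kv_k,\qquad t_k\in\operatorname*{arg\,min}_{t\in\mathbb R}F(x_k-tv_k,Z_k), \tag{2}$$

with $t_k=0$ if the function of $t$ is constant.

For general convex losses, we use the decrease found along the line to set the step. For $l\ge3$, define

$$\kappa=\frac{l-2}{d+l-3}\in\Big[\frac l{3d},\frac ld\Big].$$

**Algorithm 1 (S-SZD with damped line search).** Choose $x_0$, a cap $\bar\alpha>0$, a positive $R\ge\operatorname{dist}(x_0,\arg\min f)$, and $h_k>0$. For $k=0,1,\dots$:

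1. Compute $v_k$ by (1). If $v_k=0$, set $\alpha_k=0$ and $x_{k+1}=x_k$, and go to the next iteration.
2. Set $R_k=\frac dl(R+\|x_k-x_0\|)$. On the segment from $x_k$ to $x_k-R_kv_k/\|v_k\|$, find a point $y_k$ within distance $h_k$ of a minimizer of $F(\cdot,Z_k)$ on that segment.
3. Set $\Delta_k=[F(x_k,Z_k)-F(y_k,Z_k)]_+$ and
$$\alpha_k=\min\Big\{\bar\alpha,\frac{\Delta_k}{\|v_k\|^2}\Big\},\qquad x_{k+1}=x_k-\kappa\alpha_kv_k.$$

With golden-section search in step 2, an iteration costs $l+O(\log(2+R_k/h_k))$ evaluations.

The *idealized* Algorithm 1 has $h_k=0$ and $\bar\alpha=R_k=\infty$, and $\Delta_k$ is the supremum of the decrease along the ray. On quadratics it is (2) with $\omega=\kappa/2$.

### 2.1 Related work

**Random directions.** Gaussian finite differences are analyzed in [18], and orthogonal ones in [1, 2, 3]. Random Pursuit [4] performs a line search along one random direction. The recent work [5] treats exact, Armijo and Polyak steps in random subspaces of any dimension, with rates adapted to matrix smoothness. In [4, 5] the search is performed on $f$ itself. For sampled losses under interpolation, Guillaume and Chhor [10] obtain the rate $O(d/k)$ with a constant step that depends on the smoothness constants.

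**Stochastic line search.** Vaswani et al. [6] prove that SGD with an Armijo search on the sampled loss converges under interpolation. Loizou et al. [7] do the same for the capped Polyak step, and Jiang and Stich [8] give variants with memory. These works use the full sampled gradient. Lapucci and Pucci [9] give sufficient conditions on general search directions for Polyak-Łojasiewicz objectives.

Step 3 of Algorithm 1 is a capped Polyak step in which the line minimum replaces the optimal value. A similar quotient is a classical initial guess for line searches [16, Section 3.5].

**Row-action methods.** On least squares with $l=d$ and $h_k=0$, iteration (2) is the randomized Kaczmarz method [11]. For $l<d$ the projections become oblique. Sufficient conditions for convergence with fixed oblique projections appear in [12].

The closest precedent for our divergence result is due to Razaviyayn, Hong, Reyhanian and Luo [13], who update one coordinate using one equation. They exhibit a $2\times2$ system on which uniform sampling diverges. They restore convergence with data-dependent sampling and relaxation below $2/d$. Our directions are independent of the data, and our dichotomy covers every $l<d$ and every full-rank system.

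## 3 Main Results

### 3.1 Least squares case

**Assumption 2 (Consistent least squares).** We have $F(x,z)=\frac12\langle a_z,x-x^*\rangle^2$, where $\|a_z\|=1$ and $\mathbb E[a_Za_Z^\top]\succeq\sigma I$ for some $\sigma>0$.

Rescaling a row does not change (2), so the normalization is no restriction for that iteration. The assumption covers the strongly convex test problem of [1].

**Theorem 1 (Divergence and convergence).** Let Assumptions 1 and 2 hold, and let $(x_k)$ be generated by (2).

(i) Suppose that $l\le d/2$ and $\omega\ge2l/d$. Then, for every $x_0\ne x^*$ and every sequence $h_k\ge0$,
$$\liminf_{k\to\infty}\frac1k\log\|x_k-x^*\|>0\quad\text{a.s.}$$

(ii) Suppose either that $l>d/2$ and $\omega=1$, or that $0<\omega<2(l-2)/(d-2)$. Then there are $p,\gamma\in(0,1)$ and $C<\infty$, depending only on $d,l,\omega,\sigma$, such that
$$\mathbb E\|x_{k+1}-x^*\|^p\le\gamma\,\mathbb E\|x_k-x^*\|^p+Ch_k^p.$$

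**Corollary 1 (Threshold at half the dimension).** In the setting of Theorem 1, let $\omega=1$ and $x_0\ne x^*$, and let $h_k$ vanish or decay geometrically. If $l>d/2$, then almost surely $x_k\to x^*$ geometrically. If $l\le d/2$, then almost surely $f(x_k)\to\infty$ exponentially.

The failure extends to backtracking.

**Proposition 1 (Armijo search).** Let Assumptions 1 and 2 hold, with $h_k=0$ and $x_0\ne x^*$. Fix $c,\beta\in(0,1)$. Let $x_{k+1}=x_k-\alpha v_k$, where $\alpha$ is the largest element of $\{\bar\alpha\beta^j:j\ge0\}$ satisfying
$$F(x_k-\alpha v_k,Z_k)\le F(x_k,Z_k)-c\alpha\|v_k\|^2.$$
Put $\omega_0=2\beta(1-c)$. If $l\le d/2$ and $\omega_0^2(d-l)>l$, then the conclusion of Theorem 1(i) holds for all sufficiently large $\bar\alpha$.

For instance, $c=0.1$ and $\beta=0.9$ give divergence for every $l\le d/2$. Without orthogonality, the threshold doubles.

**Proposition 2 (Gaussian directions).** Let Assumption 2 hold and $x_0\ne x^*$. Run (2) with $\omega=1$ and $v_k=\sum_{i=1}^l\langle\nabla F(x_k,Z_k),\xi_i\rangle\xi_i$. Here $l\ge1$ is arbitrary, and the $\xi_i$ are fresh independent standard Gaussian vectors. Almost surely, the sequence $\frac1k\log\|x_k-x^*\|$

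- has negative limit superior if $l\ge d$;
- tends to zero if $l=d-1$;
- has positive limit inferior if $l\le d-2$.

The proofs are in Appendix B.

**Discussion.** An exact step removes the error along the sampled row and adds an error orthogonal to it. For $\omega=1$ and $h_k=0$, the balance has a closed form. Let $q$ be the squared cosine between the row and $x_k-x^*$. The expected change of $\log\|x_k-x^*\|^2$ is then
$$\mathbb E\log(1-q+qW),$$
where $W$ is a ratio of independent beta variables. This concave function of $q$ is negative on $(0,1]$ when $\mathbb EW\le1$, which holds for $l\ge(d+1)/2$. It is positive on $(0,1)$ when $\mathbb E\log W\ge0$, which holds for $l\le d/2$. No integer lies between these two ranges, so the data do not affect the threshold.

Second moments do not locate this threshold. If $d\ge5$ is odd and $l=(d+1)/2$, identity (8) shows that the mean squared error grows exponentially, although the iterates converge almost surely.

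### 3.2 Convex case

**Assumption 3 (Smooth convex interpolation).** Each $F(\cdot,z)$ is convex and differentiable, $f$ is finite, and some point minimizes $F(\cdot,Z)$ almost surely. There are matrices $0\preceq H_z\preceq\lambda I$ with $\operatorname{tr}H_z\le b\lambda$ such that, for all $x,y,z$,
$$F(y,z)\le F(x,z)+\langle\nabla F(x,z),y-x\rangle+\tfrac12\langle H_z(y-x),y-x\rangle.$$

The assumption implies that $\nabla F(\cdot,z)$ is $\lambda$-Lipschitz. Conversely, every $\lambda$-smooth loss satisfies the displayed bound with $b=d$. For a linear model, $b$ can be taken to be the mini-batch size. Interpolation corresponds to $G=0$ in the ABG condition of [1].

Write $\hat x_k=\frac1{k+1}\sum_{j=0}^kx_j$.

**Theorem 2 (Convergence and rate).** Let Assumptions 1 and 3 hold, with $l\ge3$ and $\sum_kh_k^{1/3}<\infty$. Define
$$L=\frac1{\bar\alpha}+\frac{2\lambda(2l+b)}d,\qquad \varepsilon_k=\frac{\bar\alpha\lambda\sqrt d\,h_k}R+\Big(\frac{2\bar\alpha^2\lambda^2\sqrt d\,h_k}R\Big)^{1/3},\qquad S=\sum_k\varepsilon_k.$$
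Then the iterates of Algorithm 1 converge almost surely to a minimizer of $f$, and
$$\mathbb E f(\hat x_k)-f^*\le9\Big(\frac dl\Big)^2(3e^S-2)^2\,\frac{LR^2}{k+1}.$$
The same holds for the idealized algorithm, with $1/\bar\alpha=S=0$.

No upper bound on $\bar\alpha$ is required. If $\bar\alpha\ge d/(l\lambda)$ and the $h_k$ are small enough that $S\le1$, the bound is
$$O\Big(\frac dl\Big(1+\frac bl\Big)\frac{\lambda R^2}{k+1}\Big). \tag{3}$$

For the lower bound, take $h_k=0$ and let $\varphi_k(t)=F(x_k-tv_k,Z_k)$. A *scale-free line search* is an iteration $x_{k+1}=x_k-T(\varphi_k)v_k$, where the map $T$ may depend on $d$ and $l$ and satisfies
$$T\big(A\varphi(s\,\cdot)+B\big)=T(\varphi)/s\qquad(A,s>0,\ B\in\mathbb R).$$
Examples are exact search, the largest Armijo step, the idealized Algorithm 1, and any fixed multiple of these.

**Theorem 3 (Optimality).** Let Assumption 1 hold with $l\le d/2$, and fix a scale-free line search. At least one of the following holds.

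(a) It diverges almost surely on every problem satisfying Assumption 2, from every $x_0\ne x^*$.

(b) For all $\lambda,R>0$ and all integers $k\ge0$ and $1\le b\le d$, there is a problem satisfying Assumption 3, with $\operatorname{dist}(x_0,\arg\min f)=R$, on which
$$\mathbb Ef(\hat x_k)-f^*\ge\frac{\lambda R^2}{288}\min\Big\{1,\ \frac dl\Big(1+\frac bl\Big)\frac1{k+1}\Big\}.$$

Moreover, for any $d\ge3$ and $l\le2$, under Assumption 2 with $x_0\ne x^*$, a scale-free line search either never moves or has $\mathbb Ef(x_1)=\infty$.

The proofs are in Appendix C.

**Discussion.** The difficulty in Theorem 2 is that the step-size depends on the direction, so the mean update need not be parallel to the sampled gradient $g$. For a step $\alpha$ independent of $v=\Pi g$, one has $\mathbb E[\alpha\langle v,x-x^*\rangle]=\frac ld\langle g,x-x^*\rangle\,\mathbb E\alpha$. We show that our dependent step satisfies
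$$\mathbb E[\alpha\langle v,x-x^*\rangle]\ge\kappa\,\langle g,x-x^*\rangle\,\mathbb E\alpha.$$
The dependence therefore costs at most a factor of three. The reason is that the directions achieving a given decrease form a convex cone that contains $x-x^*$.

### 3.3 Expanded discussion

The table compares guarantees for smooth convex sampled losses. Only the first row applies without interpolation.

| Method | Oracle | Step-size | Step uses smoothness constants | Rate |
|---|---|---|---|---|
| S-SZD [1] | values | schedule | yes | $\frac dl\,k^{-c}$, $c<\frac12$ |
| Guillaume and Chhor [10] | values, $l=1$ | constant | yes | $d/k$ |
| Vaswani et al. [6] | gradients | line search | no | $1/k$ |
| Algorithm 1 | values | line search | no | $\frac dl(1+\frac bl)/k$ |

When $l\ge b$, the bound (3) gives the same dependence on $d$ in function evaluations as the tuned method of [10], up to the logarithmic cost of the search. It also does not need the bounded-iterates assumption of [10, Theorem 4.1].

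For samples of full effective rank, Theorem 3 shows that an additional factor $d/l$ is unavoidable. Along one line, a rank-one quadratic cannot be distinguished from an isotropic one. The damping required by the first then slows progress on the second.

## 4 Conclusion

On least squares, an undamped exact search on the sampled loss needs a strict majority of the $d$ orthogonal directions, and needs at least $d$ Gaussian directions to converge geometrically. With damping, three orthogonal directions suffice for all smooth convex interpolating problems, at the best rate available to scale-free rules when $l\le d/2$. It remains open whether $l>d/2$ also suffices for undamped exact search on mini-batches of rows.

## Appendix A. Preliminary results

**Notation.** Let $n=d-1$, and let $\mathcal H_k$ be the $\sigma$-field generated by $(O_j,Z_j)_{j<k}$. We omit the index $k$ when studying one step. We use two standard facts.

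- *Martingale law of large numbers.* If $Y_k$ is $\mathcal H_{k+1}$-measurable and $\sup_k\mathbb EY_k^2<\infty$, then $\frac1k\sum_{j<k}(Y_j-\mathbb E[Y_j\mid\mathcal H_j])\to0$ a.s.
- *Robbins-Siegmund theorem* [17]. If $N_k,\zeta_k\ge0$ are adapted, $\sum_k\zeta_k<\infty$ a.s., and $\mathbb E[N_{k+1}\mid\mathcal H_k]\le N_k+\zeta_k$, then $N_k$ converges a.s.

**Lemma 1 (Law of the projected direction).** Let $a$ be a unit vector. Then $\Pi a/\|\Pi a\|^2=a+u$, where $u\in a^\perp\cong\mathbb R^n$ is rotation invariant. Put $\tau=\|u\|$.

(a) The density of $u$ is proportional to $\|u\|^{1-l}(1+\|u\|^2)^{-d/2}$. The mean of $1+\tau^2$ is $\frac{d-2}{l-2}$ for $l\ge3$, and is infinite for $l\le2$.

(b) The vector $u$ has the law of $\sqrt W\,\xi/\|\xi'\|$. Here $\xi,\xi'$ are standard Gaussian in $\mathbb R^n$, the variable $W>0$ is not constant, and the three are independent.

(c) If $l>d/2$, then $\mathbb EW\le1$. If $l\le d/2$, then $\mathbb E\log W\ge\log\frac{d-l}l$, with equality exactly when $l=d/2$.

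*Proof.* Since $\langle\Pi a,a\rangle=\|\Pi a\|^2$, we have $u\perp a$ and $1+\tau^2=\|\Pi a\|^{-2}$. Orthogonal maps fixing $a$ preserve the law of $\Pi$, which gives the invariance. As $\|\Pi a\|^2\sim\mathrm{Beta}(\frac l2,\frac{d-l}2)$, the variable $\tau^2$ is distributed as a ratio $\chi^2_{d-l}/\chi^2_l$ of independent chi-squared variables. This gives (a).

By the beta-gamma identity, $\chi^2_{d-l}\sim B_1\chi^2_n$ and $\chi^2_l\sim B_2\chi^2_n$ with independent factors, where
$$B_1\sim\mathrm{Beta}\big(\tfrac{d-l}2,\tfrac{l-1}2\big),\qquad B_2\sim\mathrm{Beta}\big(\tfrac l2,\tfrac{d-1-l}2\big).$$
A beta variable with second parameter zero is understood to equal $1$. This proves (b) with $W=B_1/B_2$, which is not constant because $d\ge3$.

Let $l>d/2$. Either $(d,l)=(3,2)$ and $\mathbb EW=1/2$, or $l\ge3$ and
$$\mathbb EW=\frac{(d-l)(d-3)}{(d-1)(l-2)}=1-\frac{(d-2)(2l-d-1)}{(d-1)(l-2)}\le1.$$
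Finally, $\mathbb E\log W=\psi(\frac{d-l}2)-\psi(\frac l2)$, where the digamma function satisfies $\psi'(t)>1/t$. This proves (c). ∎

The next identity is a form of the Möbius invariance of multivariate Cauchy-type laws [15]. The use of rotation invariance to compute growth exponents of random matrix products goes back at least to Cohen and Newman [14].

**Lemma 2.** Let $\xi,\xi'$ be independent standard Gaussian vectors in $\mathbb R^m$. For $y\in\mathbb R^m$ and $s\ge0$, not both zero,
$$\mathbb E\log\big\|y+s\,\xi/\|\xi'\|\big\|^2=\log(\|y\|^2+s^2).$$

*Proof.* Given $\xi'$, rotation invariance of $\xi$ shows that the vectors $\|\xi'\|y+s\xi$ and $\|y\|\xi'+s\xi$ have equally distributed norms. Unconditionally, the second vector is $(\|y\|^2+s^2)^{1/2}$ times a standard Gaussian vector. Take expected logarithms and subtract $\mathbb E\log\|\xi'\|^2$. ∎

Let $w$ be uniform on the unit sphere of $\mathbb R^n$, and fix a unit vector $w_0$. For $q\in[0,1]$, $\delta\ge0$ and $s>0$, define
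$$X(q,\delta,s)=\log\Big(q\delta^2+\big\|\sqrt{1-q}\,w_0+\sqrt q\,s\,w\big\|^2\Big),\qquad K(q,\delta,s)=\mathbb E_wX(q,\delta,s).$$
Since $n\ge2$, the variable $J=-\log(1-|\langle w,w_0\rangle|)$ has moments of all orders.

**Lemma 3 (Logarithmic increments).**

(a) $\operatorname{Var}X(q,\delta,s)\le\mathbb EJ^2$ and $|X(q,\delta,s)|\le J+|\log(\delta^2+s^2)|$.

(b) $K$ is nondecreasing in $\delta$ and in $s$, and $K(q,0,s)-2\log s$ is nonincreasing in $s$.

(c) For $\omega>0$, we have $\mathbb EK(q,\delta,\omega\tau)\ge\mathbb E\log\big(1-q+q(\delta^2+\omega^2W)\big)$, with equality if $\delta=0$.

*Proof.* (a) Put $A=1-q+q(\delta^2+s^2)$. Then $e^X=A+2s\sqrt{q(1-q)}\langle w,w_0\rangle$ and $2s\sqrt{q(1-q)}\le A$. Hence $|X-\log A|\le J$. Also, $A$ lies between $1$ and $\delta^2+s^2$.

(b) Monotonicity in $\delta$ is clear. For $n\ge2$ and $c\ge0$, the function $\log(c+\|y\|^2)$ is subharmonic, so its spherical means are nondecreasing in the radius. This gives monotonicity in $s$. It also gives the last claim, because
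$$K(q,0,s)-2\log s=\mathbb E\log\big\|\sqrt q\,w_0+s^{-1}\sqrt{1-q}\,w\big\|^2.$$

(c) Replace $\tau w$ by $\sqrt W\xi/\|\xi'\|$ and condition on $W$. For $\delta=0$, apply Lemma 2. For $\delta>0$, also apply Jensen's inequality to the convex function $t\mapsto\log(q\delta^2+e^t)$. ∎

## Appendix B. Least squares case

Write $e=x_k-x^*\ne0$, $e^+=x_{k+1}-x^*$, $a=a_{Z_k}$, $r=\langle a,e\rangle$ and $q=r^2/\|e\|^2$. Then $\mathbb E[q\mid\mathcal H_k]\ge\sigma$.

Put $y=O^\top a$ and $\rho=\|y\|=\|\Pi a\|$. The vector $y$ is rotation invariant and independent of $(e,a)$. Thus $\rho$ is independent of $(e,a,y/\rho)$. Its density on $(0,1)$ is proportional to $\rho^{l-1}(1-\rho^2)^{(d-l)/2-1}$.

If $r=0$, the iterate does not move. Otherwise, (1) gives
$$v=r\,\Pi a+\frac{\tilde h}2\sum_iy_i^2o_i,\qquad\langle v,a\rangle=r\rho^2(1+\nu\rho),\qquad\nu=\frac{\tilde h}{2r}\sum_i(y_i/\rho)^3.$$
In particular, $\langle v,a\rangle\ne0$ a.s. Define $\tilde u\perp a$ by $v/\langle v,a\rangle=a+\tilde u$. Then
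$$e^+=e-\omega r(a+\tilde u). \tag{4}$$

Since $\langle v,a\rangle=\langle v,\Pi a\rangle$, the Cauchy-Schwarz inequality gives $\tilde\tau:=\|\tilde u\|\ge\tau$. If $r=0$, we set $\tilde\tau=\tau$. Both $\tau$ and $\tilde\tau$ are functions of $(r,y)$.

Replacing $O$ by $UO$, where $U$ is orthogonal and fixes $a$, preserves $y$ and the law of $O$, and replaces $\tilde u$ by $U\tilde u$. Given $(\mathcal H_k,a,y)$, the direction of $\tilde u$ is therefore uniform in $a^\perp$. Under this conditioning, (4) yields
$$\log\frac{\|e^+\|^2}{\|e\|^2}\ \sim\ X(q,|1-\omega|,\omega\tilde\tau). \tag{5}$$
In particular, $e^+\ne0$ a.s.

### B.1 Proof of Theorem 1(i)

Let $\delta=|1-\omega|$ and
$$\Lambda(q)=\mathbb E\log\big(1-q+q(\delta^2+\omega^2W)\big).$$
This function is strictly concave, and $\Lambda(0)=0$.

By (5) and Lemma 3(a), the logarithmic increment minus $K(q,\delta,\omega\tilde\tau)$ is a martingale difference with bounded second moment. By Lemma 3(b), $K(q,\delta,\omega\tilde\tau)\ge K(q,\delta,\omega\tau)$. The latter variable has bounded second moment by Lemma 3(a). Two applications of the law of large numbers, followed by Lemma 3(c), give
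$$\frac1k\log\|e_k\|^2\ge\frac1k\sum_{j<k}\mathbb E[\Lambda(q_j)\mid\mathcal H_j]-o(1)\quad\text{a.s.} \tag{6}$$

Jensen's inequality in the variable $\log W$ and Lemma 1(c) give
$$\Lambda(1)\ge\log\big(\delta^2+\omega^2e^{\mathbb E\log W}\big)\ge\log\big(1-2\omega+\omega^2d/l\big)\ge0.$$
One of these inequalities is strict unless $l=d/2$ and $\omega=1$. Outside that case, concavity gives $\mathbb E[\Lambda(q_j)\mid\mathcal H_j]\ge\sigma\Lambda(1)>0$, and (6) proves the claim.

Now let $l=d/2$ and $\omega=1$. Then $\Lambda(1/2)>0$ and $\Lambda(q)\ge2\Lambda(1/2)\,q(1-q)$. For a unit vector $\theta$, define the continuous function
$$m(\theta)=\mathbb E\big[\langle a,\theta\rangle^2(1-\langle a,\theta\rangle^2)\big].$$
We claim that there is $c_0>0$ such that, for every $e\ne0$ and every $h\ge0$,
$$m(e/\|e\|)+\mathbb E\,m(e^+/\|e^+\|)\ge c_0. \tag{7}$$

If $m(\theta)=0$, then almost surely $a\perp\theta$ or $a=\pm\theta$. Hence $\mathbb P(a=\pm\theta)=\mathbb E\langle a,\theta\rangle^2\ge\sigma$. It follows that $m$ has finitely many zeros.

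Suppose that the left side of (7) tends to zero along a sequence of pairs $(e,h)$. Passing to a subsequence, $e/\|e\|$ tends to a zero $\theta$ of $m$. On the event $a=\pm\theta$, formula (4) expresses $e^+/\|e\|$ as a vector tending to zero plus $\sqrt q\,\tilde\tau w$. Here $q\to1$, $\tilde\tau\ge\tau>0$, and $w$ is uniform on the unit sphere of $\theta^\perp$.

On that event, the direction of $e^+$ thus converges in law to $w$. The limit inferior of the left side of (7) is then at least $\sigma\,\mathbb Em(w)>0$. This contradiction proves (7).

By (7) and the law of large numbers, $\liminf_k\frac1k\sum_{j<k}m(e_j/\|e_j\|)\ge c_0/2$ a.s. Inserting this in (6) completes the proof. ∎

### B.2 Proof of Theorem 1(ii) and Corollary 1

Let $M=I-\omega(a+u)a^\top$, so that $e^+=Me$ when $h=0$. We first find $p\in(0,1/2)$ and $\gamma<1$ such that $\mathbb E\|Me\|^p\le\gamma\|e\|^p$ for all $e$.

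For $l\ge3$, Lemma 1(a) and $\mathbb E[u\mid a]=0$ give
$$\mathbb E\|Me\|^2=\|e\|^2-\omega\Big(2-\omega\frac{d-2}{l-2}\Big)\mathbb E\langle a,e\rangle^2. \tag{8}$$
If $\omega<2(l-2)/(d-2)$, Jensen's inequality gives the required bound with $p=1/4$.

Suppose instead that $\omega=1$ and $l>d/2$. For $q>0$, we have $\Lambda(q)<\log(1-q+q\,\mathbb EW)\le0$. Being concave and zero at the origin, $\Lambda$ is therefore nonincreasing. Put $Y=\log(\|Me\|/\|e\|)$. The equality case of Lemma 3(c) gives
$$2\,\mathbb EY=\mathbb E\Lambda(q)\le\Lambda(\mathbb Eq)\le\Lambda(\sigma)<0.$$
We also have $|Y|\le J+|\log\tau|$ and $e^Y\le2+\tau$. For $p<1/2$, Taylor's formula yields
$$\mathbb Ee^{pY}\le1+\frac p2\Lambda(\sigma)+\frac{p^2}2\,\mathbb E\big[(J+|\log\tau|)^2(2+\tau)^{1/2}\big].$$
The last expectation is finite and does not depend on $e$. A sufficiently small $p$ gives the required bound.

It remains to include the discretization error. Let $\zeta$ be the component of $\sum_iy_i^2o_i$ orthogonal to $\Pi a$, so that $\|\zeta\|\le\rho^2$. For $r\ne0$, the formulas preceding (4) give
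$$r(\tilde u-u)=\frac{\tilde h\,\zeta}{2\rho^2(1+\nu\rho)},\qquad\text{and hence}\qquad\|e^+-Me\|\le\frac{\omega\tilde h}{2|1+\nu\rho|}.$$

Condition on $\nu$, which is independent of $\rho$. If $|\nu|\le1/2$, then $|1+\nu\rho|\ge1/2$. Otherwise, the event $|1+\nu\rho|\le t$ confines $\rho$ to an interval of length at most $4t$. The density of $\rho$ is $O((1-\rho)^{-1/2})$, so this event has probability $O(\sqrt t)$, uniformly in $\nu$.

Since $p<1/2$, we obtain $\mathbb E\|e^+-Me\|^p\le Ch^p$. Subadditivity of $t\mapsto t^p$ proves (ii).

If $h_k$ decays geometrically, so does $\mathbb E\|e_k\|^p$. Markov's inequality and the Borel-Cantelli lemma give the convergence in Corollary 1. The divergence follows from (i) and $f(x)\ge\frac\sigma2\|x-x^*\|^2$. ∎

### B.3 Proof of Proposition 1

Here $v=r\,\Pi a$, and for $r\ne0$ the exact step is $t=1+\tau^2$. The Armijo test reads $\alpha\le2(1-c)t$. Thus (5) holds with $\tilde\tau=\tau$ and with a relaxation that depends only on $\tau$ and is at least
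$$\underline\omega=\min\{\omega_0,\ \bar\alpha/(1+\tau^2)\}.$$
By Lemma 3(b), the conditional mean in (5) is at least $K(q,0,\omega_0\tau)-2\log(\omega_0/\underline\omega)$, which has bounded second moment. The argument for (6), Lemma 1(c) and concavity of the logarithm now give
$$\liminf_k\frac1k\log\|e_k\|^2\ge\sigma\log\frac{\omega_0^2(d-l)}l-2\,\mathbb E\log\frac{\omega_0}{\underline\omega}.$$
The first term is positive. The second tends to zero as $\bar\alpha\to\infty$, by dominated convergence. ∎

### B.4 Proof of Proposition 2

Let $y_i=\langle a,\xi_i\rangle$. Conditioning on $y$ shows that $v/\langle v,a\rangle=a+\xi/\|y\|$, where $\xi$ is standard Gaussian in $a^\perp$ and independent of $y$. By Lemma 3(a), the logarithmic increments have bounded second moments. By the law of large numbers, it suffices to bound their mean $D(q)$ given $q$.

If $l\le n$, the factorization in Lemma 1(b) holds with $W=1/B_2$. Lemma 2 gives $D(q)=\mathbb E\log(1-q+q/B_2)$. This vanishes for $l=n$. For $l<n$ it is at least $q\,\mathbb E\log(1/B_2)$, and the coefficient of $q$ is positive.

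If $l>n$, let $\xi'$ be an independent standard Gaussian vector in $\mathbb R^{l-n}$, and put
$$N=\big\|\sqrt{1-q}\,\|y\|w_0+\sqrt q\,\xi\big\|^2,\qquad\bar N=N+q\|\xi'\|^2.$$
Lemma 2 in $\mathbb R^l$, applied to the Gaussian vectors $(\xi,\xi')$ and $y$, gives $\mathbb E\log(\bar N/\|y\|^2)=0$. By Cauchy-Schwarz, $\bar N\le\|y\|^2+\|\xi\|^2+\|\xi'\|^2$. Therefore
$$D(q)=\mathbb E\log\frac N{\bar N}\le-q\,\mathbb E\frac{\|\xi'\|^2}{\bar N}\le-q\,\frac{l-n}{2l}.$$
The three conclusions follow from $\mathbb E[q\mid\mathcal H_k]\ge\sigma$. ∎

## Appendix C. Convex case

The following inequality comes from an integration by parts in the spirit of Stein's identity.

**Lemma 4 (Cone inequality).** Let $l\ge3$, $g\ne0$ and $v=\Pi g$. Let $\mathcal C$ be a convex cone, and let $e\in\mathcal C$ satisfy $\langle g,e\rangle>0$. For $s\ge0$, let $\mathcal E$ be the event $\{v\in\mathcal C,\ \|v\|^2>s\}$. Then
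$$\mathbb E\Big[\frac{\langle v,e\rangle}{\|v\|^2}\mathbf 1_{\mathcal E}\Big]\ge\kappa\,\langle g,e\rangle\,\mathbb E\Big[\frac{\mathbf 1_{\mathcal E}}{\|v\|^2}\Big].$$

*Proof.* By scaling, assume $\|g\|=\langle g,e\rangle=1$. Write $e=g+u^*$ and $v/\|v\|^2=g+u$, with $u,u^*\in g^\perp$. Then $\mathcal E=\{u\in D,\ \|u\|<T\}$ for some $T\in[0,\infty]$, where $D=\{u\in g^\perp:g+u\in\mathcal C\}$ is convex and contains $u^*$. We must show that
$$\mathbb E[(1+\langle u,u^*\rangle)\mathbf 1_{\mathcal E}]\ge\kappa\,\mathbb E[(1+\|u\|^2)\mathbf 1_{\mathcal E}].$$

Since $\mathbb E\|u\|^2<\infty$, dominated convergence allows us to assume $T<\infty$. Define
$$\phi(t)=t^{1-l}(1+t^2)^{-d/2}\,\mathbf 1_{t<T},\qquad\Phi(t)=\int_t^\infty t'\phi(t')\,dt'.$$
The function $\phi(t)(1+t^2)^{(d+l-1)/2}$ is nonincreasing. Consequently,
$$\Phi(t)\le\frac{(1+t^2)\,\phi(t)}{d+l-3}. \tag{9}$$

For almost every unit vector $w\in g^\perp$, the ray $u=u^*+tw$, $t>0$, avoids the origin. Along such a ray, $t^n\Phi(\|u\|)$ is locally Lipschitz, and almost everywhere
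$$\frac d{dt}\big[t^n\Phi(\|u\|)\big]=t^{n-1}\big[n\Phi(\|u\|)-\langle u,u-u^*\rangle\,\phi(\|u\|)\big].$$
The function $t^n\Phi(\|u\|)$ is nonnegative and tends to zero as $t\downarrow0$. When $u^*=0$, this limit follows from (9) and $l\le n$.

The ray meets $D$ in an interval starting at $t=0$, so the derivative has a nonnegative integral over that interval. Integrating over $w$ gives
$$\int_D\big[n\Phi(\|u\|)-\langle u,u-u^*\rangle\,\phi(\|u\|)\big]\,du\ge0.$$
All terms are integrable by (9) and Lemma 1(a). Using (9) once more,
$$\int_D(1+\langle u,u^*\rangle)\,\phi\,du\ \ge\int_D\big[(1+\|u\|^2)\phi-n\Phi\big]du\ \ge\Big(1-\frac{d-1}{d+l-3}\Big)\int_D(1+\|u\|^2)\,\phi\,du.$$
The constant equals $\kappa$, and Lemma 1(a) concludes the proof. ∎

Under Assumption 3, every minimizer of $f$ minimizes $F(\cdot,Z)$ almost surely. Fix a minimizer $x^*$ with $\|x_0-x^*\|\le R$.

Given $x=x_k$, write $F=F(\cdot,Z_k)$, $g=\nabla F(x)$ and $v=\Pi_kg$. For a vector $y$, let
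$$\Delta(y)=F(x)-\inf\{F(x-sy):\ s\ge0,\ s\|y\|\le R_k\}.$$
The step without discretization errors is $x^\circ=x-\kappa\alpha v$, where $\alpha=\min\{\bar\alpha,\Delta(v)/\|v\|^2\}$. We set $\alpha=0$ if $v=0$.

**Proposition 3 (Distance estimate).** Let $\bar x$ be a minimizer of $f$ with $\|x-\bar x\|\le\frac ldR_k$. Then
$$\mathbb E\big[\|x^\circ-\bar x\|^2\mid\mathcal H_k\big]\le\|x-\bar x\|^2-\frac{\kappa^2}L\,(f(x)-f^*).$$
The values $\bar\alpha=\infty$ and $R_k=\infty$ are allowed.

*Proof.* Condition also on $Z_k$, and put $e=x-\bar x$ and $G=F(x)-F(\bar x)$. If $g=0$, then $G=0$ and $x^\circ=x$. Assume $g\ne0$, so that $\langle g,e\rangle\ge G>0$.

For $t>0$, the set $\mathcal C_t=\{y:\Delta(y)>t\}$ is the cone generated by the convex set
$$\{y:\ \|y\|\le R_k,\ F(x-y)<F(x)-t\}.$$
It is empty if $t\ge G$, and it contains $e$ if $t<G$. Moreover,
$$\alpha=\frac1{\|v\|^2}\int_0^G\mathbf 1\{v\in\mathcal C_t,\ \|v\|^2>t/\bar\alpha\}\,dt.$$
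Since $\mathbb E\|v\|^{-2}<\infty$, Fubini's theorem and Lemma 4 give $\mathbb E[\alpha\langle v,e\rangle]\ge\kappa\langle g,e\rangle\,\mathbb E\alpha\ge\kappa G\,\mathbb E\alpha$. Also $\alpha\|v\|^2\le G$. Hence
$$\mathbb E\|e-\kappa\alpha v\|^2\le\|e\|^2-\kappa^2G\,\mathbb E\alpha. \tag{10}$$

To bound $\mathbb E\alpha$ from below, put $\mu=\langle H_{Z_k}v,v\rangle/\|v\|^2+\lambda l/d$. Since $\|v\|\le\lambda\|e\|$, the point $x-v/\mu$ is within distance $R_k$ of $x$. Assumption 3 gives $\Delta(v)\ge\|v\|^2/(2\mu)$, so $1/\alpha\le1/\bar\alpha+2\mu$.

With $\hat g=g/\|g\|$, rotation invariance around $g$ gives
$$\mathbb E\frac{vv^\top}{\|v\|^2}=\frac ld\,\hat g\hat g^\top+\frac{d-l}{d(d-1)}(I-\hat g\hat g^\top)\preceq\frac ld\,\hat g\hat g^\top+\frac1dI.$$
Thus $\mathbb E\mu\le\lambda(2l+b)/d$, and Jensen's inequality yields $\mathbb E\alpha\ge1/L$. Insert this in (10) and average over $Z_k$. ∎

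**Lemma 5 (Discretization error).** Almost surely, $\|x_{k+1}-x^\circ\|\le\varepsilon_k(2R+\|x_k-x^*\|)$.

*Proof.* Put $\eta=\lambda\sqrt d\,h_k/2$. As in [1, Lemma 3], each difference quotient in (1) has error at most $\lambda\tilde h_k/2$. Hence $\|v_k-v\|\le\eta$, and
$$\|\alpha_kv_k-\alpha v\|\le\bar\alpha\eta+|\alpha_k-\alpha|\,\|v\|.$$
If $\|v\|\le\eta$, the right side is at most $2\bar\alpha\eta$.

Suppose $\|v\|>\eta$. The ball of radius $R_k$ around $x$ contains $x^*$. Thus $F$ is $2\lambda R_k$-Lipschitz on this ball, and $\|v\|\le\lambda R_k$. The unit vectors along $v$ and $v_k$ differ by at most $2\eta/\|v\|$, and $h_k\le2\eta R_k/\|v\|$. Therefore
$$|\Delta_k-\Delta(v)|\le2\lambda R_k\Big(h_k+\frac{2\eta R_k}{\|v\|}\Big)\le\frac{8\lambda R_k^2\eta}{\|v\|}.$$

If $\alpha_k\ne\alpha$, the smaller of the two is not capped. In either order, this gives
$$|\alpha_k-\alpha|\,\|v\|^2\le|\Delta_k-\Delta(v)|+\bar\alpha\,\big|\|v_k\|^2-\|v\|^2\big|\le\frac{8\lambda R_k^2\eta}{\|v\|}+3\bar\alpha\eta\|v\|.$$
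We also have $|\alpha_k-\alpha|\le\bar\alpha$. Apply $\min\{A,B\}\le A^{2/3}B^{1/3}$ with $A=\bar\alpha\|v\|$ and $B=8\lambda R_k^2\eta/\|v\|^2$. In all cases we obtain
$$\|\alpha_kv_k-\alpha v\|\le4\bar\alpha\eta+2(\bar\alpha^2\lambda R_k^2\eta)^{1/3}.$$

Let $D=2R+\|x_k-x^*\|$. Multiplying by $\kappa$ and using $\kappa\le1$, $\kappa R_k\le D$ and $2R\le D$ gives the claim. ∎

### C.1 Proof of Theorem 2

For the idealized algorithm, $x_{k+1}=x^\circ$, and we set $\varepsilon_k=0$ below.

Put $U_k=(\mathbb E\|x_k-x^*\|^2)^{1/2}$ and $G_k=\frac{\kappa^2}L(\mathbb Ef(x_k)-f^*)$. Proposition 3 applies to $x^*$ at every step. Together with Lemma 5 and Minkowski's inequality, it gives
$$U_{k+1}\le(U_k^2-G_k)^{1/2}+\varepsilon_k(2R+U_k).$$
Define $V_0=R$ and $V_{k+1}=V_k+\varepsilon_k(2R+V_k)$. By induction, $U_k\le V_k\le(3e^S-2)R$. Squaring the recursion yields
$$U_{k+1}^2\le U_k^2-G_k+V_{k+1}^2-V_k^2.$$
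Hence $\sum_kG_k\le(3e^S-2)^2R^2$. Convexity of $f$ and $\kappa\ge l/(3d)$ give the rate.

For the iterates, let $\zeta_k=\varepsilon_k(2R+\|x_k-x^*\|)$. These variables have summable expectations, and
$$\mathbb E[\|x_{k+1}-x^*\|\mid\mathcal H_k]\le\|x_k-x^*\|+\zeta_k.$$
By the Robbins-Siegmund theorem, $(x_k)$ is a.s. bounded. Since $\sum_kG_k<\infty$, we also have $f(x_k)\to f^*$ a.s. Thus all cluster points are minimizers.

For an arbitrary minimizer $\bar x$, put $N_k=\min\{\|x_k-\bar x\|,R\}$. Then $\mathbb E[N_{k+1}\mid\mathcal H_k]\le N_k+\zeta_k$. This is trivial when $N_k=R$, and otherwise follows from Proposition 3 and Lemma 5.

So, almost surely, $N_k$ converges for every $\bar x$ in a countable dense subset of $\arg\min f$. Since $N_k$ is 1-Lipschitz in $\bar x$, it then converges for every minimizer. Taking $\bar x$ to be a cluster point gives $x_k\to\bar x$. ∎

### C.2 Proof of Theorem 3

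Any two strictly convex parabolas with negative slope at zero are related by a map $\varphi\mapsto A\varphi(s\,\cdot)+B$. On nonnegative quadratic losses, a scale-free line search is therefore (2) for a fixed $\omega\in\mathbb R$. If $\omega\ge2l/d$, Theorem 1(i) gives (a).

Suppose that $\omega<2l/d$, and put
$$N=\frac dl\Big(1+\frac bl\Big),\qquad\pi=\min\Big\{1,\frac N{36(k+1)}\Big\}.$$
Let $Q$ be an orthogonal projection of rank $b$, let $Z$ be Bernoulli with mean $\pi$, and set $F(x,z)=\frac\lambda2z\|Qx\|^2$. Assumption 3 holds with $H_z=\lambda Q$. Choose $x_0$ in the range of $Q$, with $\|x_0\|=R$.

If $Z_j=1$ and $Qx_j\ne0$, apply Lemma 1 with $a=Qx_j/\|Qx_j\|$. Minimizing along $a+u$ gives
$$Qx_{j+1}=Qx_j-\omega\|Qx_j\|\,\frac{a+Qu}{1+\|Qu\|^2}.$$
The number $\vartheta=\mathbb E(1+\|Qu\|^2)^{-1}$ depends only on $d,l,b$. By the symmetry $u\mapsto-u$,
$$\mathbb E\,Qx_j=(1-\pi\omega\vartheta)^jx_0.$$

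We have $\|Qu\|^2=\tau^2B$, where $B\sim\mathrm{Beta}(\frac{b-1}2,\frac{d-b}2)$ is independent of $\tau$. If $b\ge8$, then $d-l-2\ge d/4$, and
$$\vartheta\le\mathbb E\|Qu\|^{-2}=\frac l{d-l-2}\cdot\frac{d-3}{b-3}\le\frac{8l}b.$$
Since $\vartheta\le1$ always, we get $\vartheta\le\min\{1,8l/b\}\le9l/(l+b)$ for every $b$.

It follows that $\pi\omega\vartheta\le18\pi/N\le\frac1{2(k+1)}$. Thus $(1-\pi\omega\vartheta)^j\ge1/2$ for all $j\le k$. By Jensen's inequality,
$$\mathbb Ef(\hat x_k)\ge\frac{\pi\lambda}2\,\|\mathbb E\,Q\hat x_k\|^2\ge\frac{\pi\lambda R^2}8,$$
which proves (b).

Finally, let $l\le2$ and let Assumption 2 hold. If $\omega=0$, the method never moves. Otherwise, (4) and $\mathbb E\tau^2=\infty$ give $\mathbb E\|x_1-x^*\|^2=\infty$, and hence $\mathbb Ef(x_1)=\infty$. ∎

## Appendix D. Limitations

The exact threshold is proved for spherical directions, single-row samples and systems of full column rank. Coordinate directions lack the invariance used in the proofs.

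Theorem 2 needs interpolation, a bound $R$ on the initial distance, and repeated evaluation of the same sample. We do not claim that the condition $\sum_kh_k^{1/3}<\infty$ is necessary.

Theorem 3 concerns rules that see only the loss along the current line, up to scale and an additive constant. It does not cover methods with memory [8] or with known optimal values [7]. We report no numerical experiments.
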